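\documentclass[letterpaper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\uppercase{Briefer Bunching, Neater Notching}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a simpler proof of the theorem of Bertanha, McCallum, and Seegert that bounds the elasticity of income at a kink when the density of ability is Lipschitz continuous. A one-line inequality is applied to the density, to its distance from its maximum, and to its distance from its minimum. The closed-form bounds then follow from the inequality of arithmetic and geometric means, and one family of examples shows that they are sharp. We also shorten the proof of the same authors' theorem on notches, by writing the indifference condition as an integral that is monotone in the elasticity.
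\end{abstract}

\section{Introduction}

How strongly income responds to taxation is a basic question in public finance. Following \citet{saez} and \citet{kw}, many studies answer it with the mass of taxpayers found at a kink, where the marginal rate rises, or at a notch, where the tax bill jumps. The mass at a kink is the area under an unobserved density over an interval whose length is proportional to the elasticity. To pass from the area to the length, one must restrict the density.

\citet{bms}, hereafter BMS, restrict its slope. Their Theorem 2, which we take as their main theorem, gives the resulting set of elasticities in closed form. Their Theorem 1 shows that a notch determines the elasticity without a shape restriction. This paper makes two contributions, one for each theorem. The results belong to BMS; the contributions are the proofs.

The first contribution is a direct derivation of the bounds. BMS fix a candidate elasticity, construct the highest and lowest admissible densities, and study how the areas under them vary with the candidate. We work with the true density and use only its largest and smallest values on the bunching interval. Each value yields one bound, by the same two-line calculation. We also prove sharpness, which BMS argue within their proof.

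The second contribution concerns the notch. BMS obtain uniqueness by comparing the intercepts, slopes, and curvature of two functions of the elasticity. If the disutility of earning is left as an integral, the elasticity appears only once in the indifference condition, and uniqueness is immediate.

Several ingredients have earlier sources. \citet{bn17} showed that a kink alone does not identify the elasticity and obtained bounds for monotone densities; see also \citet{bnkl}. The idea of comparing the bunching mass with rectangles above and below the density comes from that work. The extremal areas computed by BMS, before nonnegativity is imposed, are those in the inequality of \citet{iyengar}, which we discuss in Section~\ref{sec:compare} but do not use. Our one-line inequality is a standard consequence of the chain rule. The indifference condition at a notch goes back to \citet{kw}, and identification from the gap was also observed by \citet{bn18}. More recently, \citet{goff} derives bounds under concavity restrictions, and \citet{huang} uses outer bounds under H\"older continuity for inference. We know of no earlier proof of the full Lipschitz theorem other than that of BMS.

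Section~\ref{sec:model} sets up the model. Section~\ref{sec:id} treats identification at a notch and at a kink. Section~\ref{sec:sol} states the bounds and compares proofs, and Section~\ref{sec:concl} concludes. The proofs are in Appendix~\ref{app}. They are independent of each other and use no result from the papers cited.

\section{Utility Maximization with a Kink or a Notch}
\label{sec:model}

\subsection{Model Setup}

We use the iso-elastic model of BMS. Ability $N^*>0$ has a continuous probability density function (PDF), and all agents share an elasticity $\eps>0$. An agent chooses income $Y\geq 0$ to maximize
\begin{equation}
U(Y;N^*)=c(Y)-\frac{N^*}{1+1/\eps}\left(\frac{Y}{N^*}\right)^{1+1/\eps}
=c(Y)-\int_0^Y\left(\frac{z}{N^*}\right)^{1/\eps}dz,
\label{eq:util}
\end{equation}
and takes the smallest maximizer in case of a tie. Consumption is
\begin{equation}
c(Y)=
\begin{cases}
I_0+(1-t_0)Y & \text{if } Y\leq K,\\
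I_1+(1-t_1)(Y-K) & \text{if } Y>K,
\end{cases}
\label{eq:budget}
\end{equation}
where $K>0$ and $t_0\leq t_1<1$. Write $C=c(K)$. The threshold $K$ is a \emph{kink} if $I_1=C$ and $t_0<t_1$, and a \emph{notch} if $I_1<C$. The researcher knows $c$ and the distribution of $Y$.

A \emph{general schedule} is a left-continuous, piecewise-linear $c$ with finitely many positive thresholds, positive nonincreasing slopes, and only downward jumps.

\subsection{Model Solution}

Let $y$, $n^*$, and $k$ be the logarithms of $Y$, $N^*$, and $K$, and let $s_j=\log(1-t_j)$. At a kink, $U$ is strictly concave in $Y$, and the first-order conditions give
\begin{equation}
y=
\begin{cases}
n^*+\eps s_0 & \text{if } n^*<\underline n,\\
k & \text{if } \underline n\leq n^*\leq\overline n,\\
n^*+\eps s_1 & \text{if } n^*>\overline n,
\end{cases}
\qquad \underline n=k-\eps s_0,\quad \overline n=k-\eps s_1.
\label{eq:sol}
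\end{equation}
At a notch, the distribution of income has a gap that begins at $K$ and ends at some $Y^I>K$. One type of agent is indifferent between the two ends of the gap. Section~\ref{app:notch} proves both facts.

\section{Identification}
\label{sec:id}

\subsection{Identification from the Gap at a Notch}

\begin{theorem}[BMS, Theorem 1]
\label{th:notch}
Let $N^*$ have support $(0,\infty)$, let $K$ be a notch, and let $Y^I$ be the upper end of the gap above $K$. The indifference condition between $K$ and $Y^I$ is equivalent to
\begin{equation}
Y^I+\eps K\left(\frac{K}{Y^I}\right)^{1/\eps}
=(1+\eps)\,\frac{C-I_1+K(1-t_1)}{1-t_1}.
\label{eq:notch}
\end{equation}
The true elasticity is the only positive solution of this equation, so it is identified.
\end{theorem}

The indifferent agent gains exactly enough consumption from crossing the gap to offset the added disutility. The gain is observed. For a given gap, the disutility is strictly increasing in $\eps$, so only one elasticity balances the two.\footnote{Equation 7 of BMS prints $C+I_1$. Their appendix derives $C-I_1$, which is the correct sign.}

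Like the proof of BMS, ours also covers the first notch of a general schedule. They take $Y^I$ to be a tangency point between two thresholds, and we likewise assume in that case that $Y^I$ is not a threshold. With a single notch this is automatic.

\subsection{Information from One Kink}

At a kink, $y$ has an atom $B=\mathbb P(y=k)$ and a PDF $f_y$ on either side of it. Write $a=f_y(k^-)$ and $b=f_y(k^+)$. By Equation~\ref{eq:sol}, the PDF of $n^*$ satisfies
\begin{equation}
f_{n^*}(\underline n)=a,\qquad f_{n^*}(\overline n)=b,\qquad
\int_{\underline n}^{\overline n}f_{n^*}(n)\,dn=B,\qquad
\overline n-\underline n=\eps(s_0-s_1).
\label{eq:data}
\end{equation}
The data thus reveal two heights and the area between them, while the elasticity is proportional to the unknown width.

\section{Solution at a Kink}
\label{sec:sol}

\subsection{Nonparametric Bounds}

Call $f$ \emph{$M$-Lipschitz} if $|f(x)-f(x')|\leq M|x-x'|$ throughout its domain. Define
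\[
S=\frac{a^2+b^2}{2},\qquad D=\frac{|a^2-b^2|}{2}.
\]

\begin{theorem}[BMS, Theorem 2]
\label{th:bounds}
Let $K$ be a kink and let $M\in(0,\infty)$.
\begin{enumerate}
\item[(i)] If $f_{n^*}$ is $M$-Lipschitz, then $\eps$ belongs to
\[
\Upsilon=
\begin{cases}
\emptyset & \text{if } MB<D,\\
[\underline\eps,\overline\eps] & \text{if } D\leq MB<S,\\
[\underline\eps,\infty) & \text{if } S\leq MB,
\end{cases}
\]
where
\[
\underline\eps=\frac{2\sqrt{S+MB}-(a+b)}{M(s_0-s_1)},\qquad
\overline\eps=\frac{(a+b)-2\sqrt{S-MB}}{M(s_0-s_1)}.
\]
\item[(ii)] The set is sharp. Take any distribution of $y$ that consists of an atom $B$ at $k$ and a PDF that is $M$-Lipschitz on each side of $k$. Every positive elasticity in $\Upsilon$ generates this distribution from some $M$-Lipschitz PDF of $n^*$.
\end{enumerate}
\end{theorem}

The idea of the proof is that a change in height uses up area. A nonnegative $M$-Lipschitz function cannot move from height $p$ to height $q$ without covering an area of at least $|p^2-q^2|/(2M)$. Applied to the density, this gives $MB\geq D$. Now draw horizontal lines through the highest and lowest points of the density on the bunching interval. The vertical distance from the density to either line falls to zero somewhere in the interval, so it too must cover a certain area. The upper line gives $\underline\eps$ and the lower line gives $\overline\eps$.

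For a general schedule with kinks only, $U$ remains strictly concave and Equation~\ref{eq:data} holds at each kink. The elasticity therefore lies in the intersection of the corresponding sets, which is Corollary 1 of BMS.

\subsection{Comparisons Across Proofs}
\label{sec:compare}

BMS first find the smallest elasticity at which the heights $a$ and $b$ can be joined. They then build two envelopes, locate their vertices, and find a second threshold beyond which the lower envelope must be cut off at zero. They integrate both envelopes, differentiate the areas to establish monotonicity, and invert two quadratics. Our proof of part (i) needs none of these steps. Our proof of part (ii) uses the continuity of one function and needs neither monotonicity nor inversion.

One could also start from the inequality of \citet{iyengar}; see \citet[item 3.7.24]{mitrinovic}, and \citet{ad} and \citet{alomari} for an approach through Hayashi's inequality. With $L=M\eps(s_0-s_1)$ and $A=MB$, it reads
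\[
\left|A-\frac{(a+b)L}{2}\right|\leq\frac{L^2-(a-b)^2}{4},
\qquad\text{that is,}\qquad (a+b\pm L)^2\geq 4(S\pm A).
\]
However it is proved, this inequality leaves work to do, because it also holds for functions that change sign. When $A<S$ it admits every $L\geq a+b+2\sqrt{S-A}$, so on its own it yields neither the finite upper bound nor the empty case. Our proof obtains $a+b-L\geq2\sqrt{S-A}$ directly, by dividing by the minimum of the density. The unwanted branch never appears.

\section{Conclusion}
\label{sec:concl}

The Lipschitz bounds at a kink follow from the chain rule and the inequality of arithmetic and geometric means, applied at the extreme values of the density. Identification at a notch follows from the monotonicity of one integrand. Both theorems of BMS are obtained under their original assumptions.

\appendix
\numberwithin{equation}{section}

\section{Appendix}
\label{app}

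\subsection{Identification at a Notch - Proof of Theorem \ref{th:notch}}
\label{app:notch}

Let $K$ be the first notch of a general schedule, and let $t_0$ be the marginal rate just below it. Part I establishes the gap and the indifference condition, which BMS take from their Lemma B.1. Part II derives the theorem from them.

\medskip
\noindent\textbf{Part I: The indifferent agent.}
Utility is upper semicontinuous and tends to $-\infty$ as $Y\to\infty$, so each type $N$ has a smallest optimal income $Y(N)$. The function $Y(N)$ is nondecreasing, because marginal disutility $(z/N)^{1/\eps}$ is strictly decreasing in $N$. It is unbounded, because $c$ is unbounded and the disutility of any fixed income vanishes as $N\to\infty$. It equals $K$ at $N=K(1-t_0)^{-\eps}$. Indeed, $c$ lies on or below the line through $(K,c(K))$ with slope $1-t_0$, and $K$ is that type's unique optimum on the line.

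Hence $N^I=\sup\{N:Y(N)=K\}$ is positive and finite, and full support gives $Y^I=\lim_{N\downarrow N^I}Y(N)$. Income $K$ is optimal for $N^I$, since $U$ is continuous in $N$. Now let $N\downarrow N^I$ in
\[
U(Y(N);N)\geq U(K;N).
\]
If $Y^I=K$, the limit reads $c(K^+)\geq c(K)$, which is false at a notch. So $Y^I>K$, and upper semicontinuity gives $U(Y^I;N^I)\geq U(K;N^I)$. Both $K$ and $Y^I$ are therefore optimal for $N^I$.

\medskip
\noindent\textbf{Part II: Uniqueness.}
Let $t$ be the marginal rate at $Y^I$. Since $Y^I$ is not a threshold, the first-order condition $(Y^I/N^I)^{1/\eps}=1-t$ holds. By \eqref{eq:util}, indifference between $K$ and $Y^I$ then means
\begin{equation}
c(Y^I)-c(K)=(1-t)\int_K^{Y^I}\left(\frac{z}{Y^I}\right)^{1/\eps}dz.
\label{eq:indiff}
\end{equation}
Everything here except $\eps$ is observed. Because $0<z/Y^I<1$ inside the interval, the right side is strictly increasing in $\eps$. The true elasticity is thus the only positive solution.

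The integral equals $\frac{\eps}{1+\eps}\left[Y^I-K(K/Y^I)^{1/\eps}\right]$. For the schedule \eqref{eq:budget}, we have $t=t_1$ and the left side is $I_1+(1-t_1)(Y^I-K)-C$. Multiplying \eqref{eq:indiff} by $(1+\eps)/(1-t_1)$ and rearranging gives \eqref{eq:notch}. \hfill$\square$

\subsection{Partial Identification at a Kink - Proof of Theorem \ref{th:bounds}}
\label{app:bounds}

Put $A=MB$. A \emph{profile of length $L$} is a nonnegative $1$-Lipschitz function $g$ on $[0,L]$ with $g(0)=a$, $g(L)=b$, and $\int_0^Lg=A$.

\medskip
\noindent\textbf{Part I: The bounds.}
By \eqref{eq:data}, $g(x)=f_{n^*}(\underline n+x/M)$ is a profile of length $L=M\eps(s_0-s_1)$.

A nonnegative $1$-Lipschitz function $u$ is absolutely continuous with $|u'|\leq1$ almost everywhere. Hence, for $p\leq q$,
\begin{equation}
\int_p^q u\;\geq\;\left|\int_p^q uu'\right|\;=\;\frac{|u(q)^2-u(p)^2|}{2}.
\label{eq:key}
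\end{equation}
Taking $u=g$ on $[0,L]$ gives $A\geq D$, so no elasticity is possible when $MB<D$.

Let $H=\max g$ and $h=\min g\geq0$. Apply \eqref{eq:key} to $H-g$ on each side of a point where $g=H$, and to $g-h$ on each side of a point where $g=h$:
\[
HL-A\geq\frac{(H-a)^2+(H-b)^2}{2},\qquad
A-hL\geq\frac{(a-h)^2+(b-h)^2}{2}.
\]
Expanding the squares,
\[
H(a+b+L)\geq H^2+(S+A),\qquad h(a+b-L)\geq h^2+(S-A).
\]
If $S+A>0$, the first inequality forces $H>0$. If $S-A>0$, the second forces $h>0$. Divide by $H$ and $h$ respectively, and use $x+r/x\geq2\sqrt r$ for $x,r>0$:
\[
a+b+L\geq2\sqrt{S+A},\qquad\text{and}\qquad a+b-L\geq2\sqrt{S-A}\quad\text{if }A<S.
\]
The first of these is trivial when $S+A=0$. They say that $\eps\geq\underline\eps$, and that $\eps\leq\overline\eps$ if $MB<S$. This proves (i).

\medskip
\noindent\textbf{Part II: Sharpness.}
Take a positive $e\in\Upsilon$, so that $A\geq D$. We construct a profile of length $Me(s_0-s_1)$. If $S+A=0$, the zero function works, so assume $S+A>0$.

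For a level $v\geq0$, consider a ramp from $a$ to $v$ and a ramp from $v$ to $b$, each of slope $\pm1$. Their total area is
\[
R(v)=\frac{|a^2-v^2|+|b^2-v^2|}{2}=\max\{D,\,|S-v^2|\}.
\]
Thus $R(v)\leq A$ on the interval $V=\{v>0: S-A\leq v^2\leq S+A\}$. For $v\in V$, supply the missing area with a flat piece at height $v$ between the ramps. The result is a profile of length
\[
\lambda(v)=|a-v|+|b-v|+\frac{A-R(v)}{v}.
\]
Since $\lambda$ is continuous, $\lambda(V)$ is an interval, and it suffices to examine the ends of $V$. At $v=\sqrt{S+A}$ we have $R(v)=A$ and $v\geq\sqrt{S+D}=\max\{a,b\}$. So $\lambda(v)=2v-a-b=M\underline\eps(s_0-s_1)$. At the other end:
\begin{itemize}
\item If $A<S$, then at $v=\sqrt{S-A}$ we have $R(v)=A$ and $v\leq\sqrt{S-D}=\min\{a,b\}$. So $\lambda(v)=a+b-2v=M\overline\eps(s_0-s_1)$.
\item If $A>S$, then $\lambda(v)\to\infty$ as $v\downarrow0$, because $R(v)\to S$.
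\item If $A=S$, then $\liminf_{v\downarrow0}\lambda(v)\geq a+b$, which covers the required lengths below $a+b$. For all others take $v=0$: the ramps already have area $A$, and the flat piece may have any length.
\end{itemize}

In every case there is a profile $g$ of length $Me(s_0-s_1)$. Define
\[
f(n)=
\begin{cases}
f_y(n+es_0) & \text{if } n<k-es_0,\\
g\big(M(n-k+es_0)\big) & \text{if } k-es_0\leq n\leq k-es_1,\\
f_y(n+es_1) & \text{if } n>k-es_1.
\end{cases}
\]
The three pieces are nonnegative and $M$-Lipschitz, and they agree at the junctions. The middle piece has mass $B$, and the other two have total mass $1-B$. So $f$ is an $M$-Lipschitz PDF. By \eqref{eq:sol}, it generates the given distribution of $y$ when the elasticity is $e$. This proves (ii). \hfill$\square$

\end{document}
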